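# On the Resolution Required by Stochastic Estimator Learning Automata With Eight or More Actions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Discretized pursuit automata are made accurate by increasing their resolution parameter $n$. We ask how large $n$ must be for the stochastic estimator automaton $SE_{RI}$ of Papadimitriou, Sklira, and Pomportsis. We consider a fixed number $r\ge 8$ of actions and the exact convergence test $p_i=1$. The environments are stationary, their reward probabilities are bounded away from zero, and all gaps to the optimal action are of the same order $\Delta$. Without perturbation, a vanishing worst-case error requires $n$ of order at least $\Delta^{-2}$. It is proved that, with perturbation parameter $\gamma=n^{r/2}$, a resolution of $\Delta^{-2/(r-2)-o(1)}$ suffices, and that no choice of $\gamma$ succeeds below $\Delta^{-2/r+o(1)}$. Furthermore, in a fixed environment, the automaton is $\epsilon$-optimal along $\gamma=n^a$ for $3\le a<r-1$, and is not for $a\ge r-1$.**

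***Index Terms*—Discretized pursuit, $\epsilon$-optimality, reflected random walk, resolution parameter, stochastic estimator.**

## I. Introduction

A learning automaton searches for the best of $r$ actions by repeatedly drawing an action from a probability vector, observing a reward or a penalty, and adjusting the vector [1]. Estimator automata [2] base the adjustment on running estimates of the reward probabilities. In the discretized pursuit scheme $DP_{RI}$ [3], the probabilities move in steps of $1/(rn)$ toward the action with the highest estimate. The integer $n$ is the resolution parameter.

Papadimitriou, Sklira, and Pomportsis [4] introduced the $SE_{RI}$ scheme, which perturbs the estimate of an action selected $G$ times by a uniform random number of magnitude at most $\gamma/G$. Their interest was in speed. However, their Table II also shows that, in five ten-action environments, the tuned resolution of $SE_{RI}$ is 16 to 27 times smaller than that of $DP_{RI}$. This raises the question of how far perturbation can replace resolution.

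The convergence of pursuit automata has been studied extensively. Martin and Tilak [5] identified a gap in the traditional proofs, and a corrected proof for the discretized scheme is given in [6]. Finite-time analyses appear in [7] and [8]. The tuning of stochastic estimators is discussed in [9]. Perturbed estimates have also been analyzed for bandit algorithms [10], [11], which have no probability grid. The analyses known to us leave our question open for two reasons.

a) They secure enough observations by making the probabilities move slowly. To distinguish actions that differ by $\Delta$, such an argument needs $n$ of order at least $\Delta^{-2}$.

b) In [4], $\gamma$ is fixed while $n$ grows, so the perturbation enters the proof only as an error term.

In this paper, we fix $r\ge8$ and consider environments whose reward probabilities are bounded away from zero and whose gaps are all of order $\Delta$. For every $\alpha>0$, the following statements about the worst-case error are proved as $n\to\infty$ (Theorems 7–9).

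| Perturbation | Gap | Error probability |
|---|---|---|
| $\gamma=0$ | $\Delta\le n^{-1/2}$ | bounded away from zero |
| $\gamma=n^{r/2}$ | $\Delta\ge n^{-(r-2)/2+\alpha}$ | tends to zero |
| any $\gamma$ | $\Delta\le n^{-r/2-\alpha}$ | bounded away from zero |

With ten actions, for example, the required resolution falls from at least $\Delta^{-2}$ to between about $\Delta^{-1/5}$ and $\Delta^{-1/4}$.

Several ideas are borrowed. Normally reflected Brownian motion does not hit the corner of a wedge [12]. We prove a quantitative discrete analog with radial Lyapunov functions of the kind described in [13]. Theorem 9 combines the change of measure used in bandit lower bounds [14] with the observation that a bounded perturbation can abandon an unlucky action [10].

Section II describes the automaton and its random walk. Section III proves convergence at a coarse resolution. Section IV gives the negative results and compares the schemes. Section V concludes the paper.

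## II. The $SE_{RI}$ Learning Automaton

Action $i$ is rewarded with probability $d_i$, independently at each selection. Let $G_i$ and $H_i$ be its numbers of selections and rewards, and let $d_i'=H_i/G_i$. The algorithm of [4] is as follows.

STEP 0: Select every action the same fixed positive number of times. Set $p_i=1/r$.

STEP 1: Draw an action from $p$ and update its counts. If it is penalized, repeat this step.

STEP 2: Draw independent numbers $u_i$, uniform on $[d_i'-\gamma/G_i,\ d_i'+\gamma/G_i]$. Call the action with the largest $u_i$ the *leader*.

STEP 3: Transfer probability $1/(rn)$ to the leader from every other action that has positive probability.

STEP 4: If the leader has probability one, converge to it. Otherwise, go to Step 1.

For $\gamma=0$, with ties broken at random, this is $DP_{RI}$.

Put $N=rn$ and $X=Np$. We regard $X_i$ as the number of tokens held by action $i$. Time is measured by $t=\sum_iG_i$. In the analysis, the process is allowed to run forever, and its decision is the first vertex $Ne_i$ that $X$ visits. An *error* is any failure to converge to the optimal action.

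The proofs are guided by one question: *What keeps a coarse automaton from converging before it has seen enough responses?* Selecting an action narrows its interval and, when $r\ge3$, tends to make it a less likely leader. This feedback keeps the leader nearly uniform. Thus, $X$ performs an almost unbiased reflected walk in dimension $r-1$. The walk crosses the simplex in about $n^2$ steps, but needs about $n^{r-1}$ steps to find a vertex. The estimator collects observations during all of this time.

Fix $r\ge8$ and $0<\kappa\le1/4$. For $0<\Delta\le1/4$, let $\mathcal E(\Delta)$ be the class of environments in which every $d_i\ge\kappa$ and the largest reward probability exceeds each of the others by an amount in $[\Delta,\Delta/\kappa]$. Except in Theorem 9, action 1 is optimal.

The positive constants $c,C$ may change from line to line. They depend only on $r$, $\kappa$, the number of initial selections, and the exponent $\alpha$ below. The same holds for all asymptotic notation, and $n$ is always assumed sufficiently large. We write $\pi=(1/r,\ldots,1/r)$ and $x_A=\sum_{i\in A}x_i$.

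Consider independent uniform variables on intervals $I_i=[y_i^-,y_i^+]$, with centers $\mu_i$ and half-widths $w_i=\gamma/G_i$. Let $f_i$ and $F_i$ be their densities and distribution functions, and put $\Pi_{jk}=\prod_{i\ne j,k}F_i$. Variable $j$ is the largest with probability $q_j=\int f_j\prod_{i\ne j}F_i$. For $j\ne k$,

$$J_{jk}:=\frac{\partial q_j}{\partial\ln G_k}=\int (y-\mu_k)f_jf_k\Pi_{jk}\,dy,\qquad \frac{\partial q_j}{\partial\mu_k}=-\int f_jf_k\Pi_{jk}\,dy. \tag{1}$$

These derivatives are locally Lipschitz. The diagonal derivatives follow from $\sum_jq_j=1$. Hence

$$\sum_jJ_{jk}=0,\qquad |J_{jk}|\le C,\qquad |\partial q/\partial\mu_k|\le CG_k/\gamma. \tag{2}$$

When all intervals coincide, (1) gives

$$J_{jk}=\frac{r-2}{2r(r-1)}\qquad(j\ne k). \tag{3}$$

Let $q(t)$ be this vector for $\mu=d'(t)$ and $G=G(t)$. Let $\tilde q(t)$ be the distribution of the next leader, given the past and given that the next response is a reward. One selection changes $\ln G_k$ and $d_k'$ by at most $1/G_k$, so

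$$|\tilde q-q|\le C\left(1/\min_iG_i+1/\gamma\right). \tag{4}$$

Write $\mathsf DY$ for the expected one-step increment of $Y$, given the past. Let $Z=\{j:X_j=0\}$, $K=r-|Z|$, and $\rho=\sum_ip_id_i\ge\kappa$. When $m$ is the leader, the increment of $X$ is $Ke_m-\sum_{j\notin Z}e_j$. Therefore

$$\mathsf DX=\rho\Big[K(\tilde q-\pi)+\sum_{j\in Z}(e_j-\pi)\Big]. \tag{5}$$

The last sum is a reflection normal to the faces of the simplex.

## III. Proof of Convergence at a Coarse Resolution

We will show that the automaton converges correctly with probability tending to one when, for a fixed $\alpha>0$,

$$\gamma\ge n^3,\qquad n^{1+\alpha}/\Delta\le\gamma\le\Delta n^{r-1-\alpha}. \tag{P}$$

Six auxiliary theorems are needed. The first five also hold under the following condition, which is used in Section IV:

$$\gamma\ge\max\{n^{r/2+\alpha},\ \Delta n^{r-1}\}. \tag{Q}$$

We may assume that $\alpha\le1/4$. Put

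$$\Gamma=\gamma/\Delta,\qquad g(t)=\min\{t,\Gamma\},\qquad \ell=\ln^2n,\qquad \zeta=n^{-\alpha/3}.$$

Let $t_*=\lfloor N\Gamma\ell\rfloor$ under (P), and $t_*=n^{r-1}$ under (Q). In both cases, $\Gamma\ge\gamma\ge n^3$, $t_*\le n^r$, and

$$\sqrt{t\ell}\le\zeta\gamma,\qquad\sqrt{Ng(t)\ell}\le\zeta\gamma\qquad(t\le t_*). \tag{6}$$

By Azuma's inequality, a martingale whose increments are bounded by numbers $b_j$ changes by more than $(\ell\sum_{s\le j<t}b_j^2)^{1/2}$ on $[s,t]$ with probability at most $2e^{-\ell/2}$. We apply this to $S_i=H_i-d_iG_i$, to the martingale parts of $G_A$ and $X_i-X_j$, and to the martingales in Theorems 2 and 3. Their number is bounded. Let $\Omega$ be the event that no such deviation occurs for any $s<t\le t_*$. Then $\Pr[\Omega]\ge1-1/n$, and on $\Omega$,

$$|d_i'-d_i|\le\zeta w_i\qquad(t\le t_*). \tag{7}$$

For a window $[s,t]$ with $t\le t_*$, write $B=t-s$, $B_k=G_k(t)-G_k(s)$, and $g=g(t)$. Suppose that $\min_iG_i(s)\ge cg$ and $g/N\le B\le g$. Then, on $\Omega$,

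$$q_j(t)-q_j(s)=\int_0^1\sum_k\frac{J_{jk}B_k}{G_k(s)+hB_k}\,dh+O(\zeta B/g), \tag{8}$$

where $J$ is evaluated at centers $d'(s)$ and counts $G_k(s)+hB_k$.

To see this, change the counts first and the centers afterward. We have

$$G_k(t)\,[d_k'(t)-d_k'(s)]=S_k(t)-S_k(s)-S_k(s)B_k/G_k(s).$$

By (2) and (6), changing the centers contributes at most $C(\sqrt{B\ell}+\sqrt{s\ell}\,B/g)/\gamma\le C\zeta B/g$. The same argument gives

$$|q(t')-q(s)|\le CB/g\qquad(s\le t'\le t). \tag{9}$$

The first theorem makes the feedback described in Section II precise.

*Theorem 1:* There is a constant $c_0>0$ with the following property. Let $G$ be a positive real vector with sum $t$, and let $g=g(t)$. If $|q-\pi|\le c_0$ and $|\mu_i-d_i|\le c_0w_i$ for all $i$, then

$$G_1\ge c_0t,\qquad c_0g\le G_j\le g/c_0\quad(j\ge2),\qquad J_{jk}\ge c_0(g/t)^2\quad(j\ne k).$$

*Proof:* Take any sequence of environments and configurations with $q\to\pi$ and $|\mu_i-d_i|/w_i\to0$. It suffices to prove the conclusions, with some fixed constant, along a subsequence.

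Translate and rescale the line so that $d_1=0$ and $\max_iw_i=1$. This preserves $q$ and $J$. Since every $q_i$ is positive, the intervals intersect pairwise, so the centers are bounded. Pass to a subsequence on which centers and widths converge. By the definition of $\mathcal E(\Delta)$, there are two cases.

*Case 1: All limiting centers are zero.* Choose $k$ with limiting half-width one. In the limit,

$$q_k=\tfrac12\Big(1-E\max_{i\ne k}w_i\xi_i\Big),$$

where the $\xi_i$ are independent and uniform on $[-1,1]$. The expectation is even and convex in each $w_i$, and hence nondecreasing on $[0,1]$. It is strictly increasing in $w_i$ when the other half-widths equal one. Thus, $q_k=1/r$ forces all half-widths to equal one. Consequently, $G_i\sim t/r$ and $t=o(\Gamma)$, and (3) gives the result.

*Case 2: In the limit, $\mu_j<\mu_1=0$ for all $j\ge2$.* For $y=y_j^+$, we have

$$q_j\le F_1(y)\Pi_{1j}(y),\qquad q_1\ge(1-F_1(y))\Pi_{1j}(y).$$

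If $w_j\to0$ for some $j\ge2$, then $\limsup F_1(y)<1/2$, which contradicts $q_j/q_1\to1$. Therefore, only $I_1$ can shrink to a point. The limiting configuration has no ties and satisfies $q=\pi$.

In this configuration, suppose that $0<w_j\le w_k$. Then

$$0=q_j-q_k=\int\Pi_{jk}\,(f_jF_k-f_kF_j)\,dy.$$

The expression in parentheses equals $(y_j^--y_k^-)/(4w_jw_k)$ on $I_j\cap I_k$. It is zero to the left of this set and equals $f_j-f_k$ to the right. If both endpoints of one interval exceeded those of the other, the integral would be nonzero. Hence $I_j\subseteq I_k$. Let $\bar\Pi>0$ be the average of $\Pi_{jk}$ on $I_j$. Since $\Pi_{jk}$ is nondecreasing,

$$0\le\frac{\bar\Pi}{2w_k}\left[(y_j^--y_k^-)-(y_k^+-y_j^+)\right]=\frac{\bar\Pi}{w_k}(\mu_j-\mu_k).$$

Thus, the nondegenerate intervals are nested, and a narrower one has a center at least as high.

Now let $j\ne k$ have positive limiting widths, and let $i$ be the narrower of the two. Then

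$$4w_jw_kJ_{jk}\ge\int_{I_i}(y-\mu_i)\Pi_{jk}\,dy>0.$$

Indeed, $\Pi_{jk}$ is nondecreasing and is positive near $y_i^+$. It is not almost everywhere constant on $I_i$, because one of its factors belongs to a nondegenerate interval nested with $I_i$.

If $w_1\to0$, then zero is interior to every other limiting interval, since $\mu_k<0$ and $q_k>0$. Near zero, $\Pi_{1k}$ and its derivative are then bounded below. By (1), $J_{1k}$ and $J_{k1}/w_1^2$ are bounded below along the subsequence.

Finally, in the original units, $w_j\asymp\Delta$ for $j\ge2$, and $w_1=O(\Delta)$. Hence $G_j\asymp\Gamma\asymp g$ and $G_1\asymp t$, and the rescaled $w_1$ is of order $g/t$. Q.E.D.

*Theorem 2:* On $\Omega$, the following hold for every window and every $0<\eta\le1$.

a) If $A\neq\emptyset$ and $\tilde q_i-\tilde q_j\ge\eta$ throughout the window for all $i\in A$ and $j\notin A$, then $B_{A^c}\le C(N\ell+B/N)/\eta$.

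b) Suppose that $\eta\ge1/N$ and $B\ge N^2\ell^2$. If some $m\ne1$ satisfies $\tilde q_m\ge\max\{\tilde q_1-\eta,2^{-r}\}$ throughout the window, then $B-B_1\ge cB/(N\eta)$.

*Proof:* a) Put $y_j=X_j$ for $j\notin A$, and $y_i=-X_{A^c}/|A|$ for $i\in A$. Since the increments of $X$ are bounded and sum to zero,

$$\mathsf D|y|^2=2y\cdot\mathsf DX+O(1).$$

We have $y\cdot(\tilde q-\pi)\le-\eta X_{A^c}$. Also, $y\cdot(e_j-\pi)=y_j\le0$ for $j\in Z$. By (5),

$$\mathsf D|y|^2\le-2\kappa\eta X_{A^c}+C.$$

The martingale part of $|y|^2$ has increments $O(N)$. Summing over the window gives

$$\eta\sum X_{A^c}\le C\big(N^2+B+N\sqrt{B\ell}\big).$$

The claim follows from $B_{A^c}\le\sum X_{A^c}/N+\sqrt{B\ell}$ and $\sqrt{B\ell}\le N\ell+B/N$.

b) Let $Y=N-X_1+X_m$, so that $0\le Y\le2N(1-p_1)$. Fix a nondecreasing $C^2$ function $\phi$ that equals $x^2$ on $[0,1/2]$ and is constant on $[1,\infty)$. Put $V=N^2\phi(Y/N)$.

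If $X_1>0$, then (5) gives $\mathsf DY\ge-r\eta$. If $X_1=0$, then $\phi'(Y/N)=0$. When $Y\le N/4$, a reward with leader $m$ changes $Y$, so $\mathsf DV\ge c-C\eta Y$. When $Y>N/4$, Taylor's formula gives $\mathsf DV\ge-CN\eta-C$. Since $N\eta\ge1$, the bound $\mathsf DV\ge c-C\eta Y$ holds in this case as well.

On summing, both the change of $V$ and its martingale part are $o(B)$. Thus, $\sum(1-p_1)\ge cB/(N\eta)$. This sum differs from $B-B_1$ by at most $\sqrt{B\ell}=o(B/N)$. Q.E.D.

The start of the process is controlled by an energy estimate. Let $t_1=\lceil n^{1.45}\rceil$.

*Theorem 3:* On $\Omega$, from the end of Step 0 until time $t_1$, we have $|p-\pi|\le n^{-1/4}$ and $|q-\pi|\le\sqrt{N/t}$.

*Proof:* Let $v=p-\pi$ and $z=G-t\pi$. By (2), making all centers equal changes $q$ by $O(t/\gamma)=O(1/t)$. With equal centers, $q$ depends only on $G/t$. Hence (3) and (4) give

$$\tilde q-\pi=-az/t+O(|z|^2/t^2+1/t),\qquad a=\frac{r(r-2)}{2(r-1)}.$$

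The same expansion holds for $q$. Both are trivial when $|z|/t$ is bounded away from zero.

We have $\mathsf Dz=v$ and, while all $X_i>0$, $\mathsf Dv=r\rho(\tilde q-\pi)/N$. Moreover, $\rho=\bar d+O(|v|)$, where $\bar d$ is the average reward probability. Put

$$\lambda=ra\bar d,\qquad\theta=n^{-1/4},\qquad W=|v|^2+\frac{\lambda|z|^2}{Nt}.$$

Initially $W=0$. Stop the process when $W$ first exceeds $\theta^2$. Before that time, $|z|\le C\theta\sqrt{Nt}$, and

$$W(t+1)-W(t)\le\xi_t+C/N^2+C/(Nt),$$

where

$$\xi_t=2v\cdot[v(t+1)-v(t)]+\frac{2\lambda}{Nt}\,z\cdot[z(t+1)-z(t)].$$

The two leading terms in the conditional mean of $\xi_t$ cancel. What remains is at most

$$C\big(\theta^3/\sqrt{Nt}+\theta^3/t+1/(Nt)\big).$$

Also, $|\xi_t|\le C\theta(1/N+1/\sqrt{Nt})$. Applying $\Omega$ to the martingale part of the stopped sum of the $\xi_t$, we obtain

$$W\le C\left[\theta^3\sqrt{t_1/N}+(\theta^3+1/N)\ln n+t_1/N^2+\theta\sqrt{\ell t_1}/N\right]=O(n^{-0.525}\ln n).$$

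This is $o(\theta^2)$, so the process is not stopped by time $t_1$. Finally, $|q-\pi|\le C(|z|+1)/t\le\sqrt{N/t}$. Q.E.D.

*Theorem 4:* There is a constant $C_1\ge3$ with the following property. For $1\le M\le n^{\alpha/10}$, define

$$\eta(t)=C_1M^3\left(1/N+\sqrt{N\ell/g(t)}\right).$$

On $\Omega$, for $t_1\le t\le\min\{M\Gamma,t_*\}$, both $|q-\pi|$ and $|\tilde q-\pi|$ are at most $2r^2\eta(t)$.

*Proof:* For $t\ge t_1/2$, we have $M^3\eta(t)=o(1)$, because $M^6\le n^{0.15}$. We will prove that

$$q_A(t)-|A|/r-|A|(r-|A|)\eta(t)\le0\qquad\text{for all }A. \tag{10}$$

Applied to singletons and their complements, (10) gives $|q-\pi|\le r^2\eta$. Theorem 1, (7), and (4) then give $|\tilde q-q|=o(\eta)$.

By Theorem 3, (10) holds until $t_1$. Suppose that it first fails at time $t$, and choose $A$ to maximize its left side. Then $A$ is nonempty and proper. Write $\eta=\eta(t)$ and $g=g(t)$. Comparing $A$ with the sets obtained by removing or adding one element gives

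$$q_i(t)-q_j(t)\ge2\eta\qquad(i\in A,\ j\notin A).$$

Consider the window ending at $t$ of length $B=\lceil c_1\eta g\rceil=o(g)$. We choose $c_1$ small and then $C_1\ge1/c_1$ large. Since (10) holds at the initial time $s$, Theorem 1 gives $\min_iG_i(s)\ge cg$, so (8) and (9) apply. For small $c_1$, (9) and (4) show that the gap in $\tilde q$ is at least $\eta$ throughout the window. By Theorem 2a),

$$\frac{B_{A^c}}B\le C\left(\frac{N\ell}{c_1\eta^2g}+\frac1{N\eta}\right)\le\frac{C}{C_1M^3},$$

where $C$ does not depend on $C_1$.

Theorem 1 also applies along the path in (8). For $k\in A$, it gives

$$\sum_{j\in A}J_{jk}=-\sum_{j\notin A}J_{jk}\le-c_0M^{-2}.$$

Since $G_k\le t\le Mg$, for large $C_1$ we obtain

$$q_A(t)-q_A(s)\le-\frac{c_0B_A}{M^3g}+\frac{CB_{A^c}}g+\frac{C\zeta B}g\le-\frac{c_0B}{2M^3g}.$$

On the other hand, $\eta(s)-\eta(t)\le C\eta B/g=o(B/(M^3g))$. Therefore, (10) already fails at $s$, a contradiction. Q.E.D.

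We next show that a walk with such a small drift rarely finds a vertex.

*Theorem 5:* Let $M$ be as in Theorem 4, and let $t\le\min\{M\Gamma,t_*\}$. The probability that $X$ visits a vertex by time $t$ is at most

$$CM^{3r-3}\left(\ell^rn^{-1/8}+\big[t+\ell^r(t-\Gamma)_+\big]n^{1-r}\right).$$

*Proof:* We begin with a calculation that is used again in Section IV. Let $x^*$ have coordinate sum $N$, and put $R=|X-x^*|$. Let $\psi$ be a function of $R$ with

$$-\psi'(R)=\omega(R)=R^{2-r}\exp\{\pm b(\eta R-1/R)\}.$$

Suppose that $|\tilde q-\pi|\le2r^2\eta$, $b\ge1$, $b^2\eta\le1$, and $R\ge L\ge\max\{b,4r\}$. Within one jump of $X$, the derivatives of $x\mapsto\psi(|x-x^*|)$ of orders one, two, and three are

$$O(\omega),\qquad O((R^{-1}+b\eta)\omega),\qquad O((R^{-2}+\eta)\omega),$$

with constants that depend only on $r$.

If $Z=\emptyset$, the jump is $r(e_m-\pi)$ with probability $\rho\tilde q_m$. Its mean is $O(\eta)$. Up to $O(\eta)$, its second-moment matrix is $\rho r$ times the projection on the zero-sum hyperplane. In that hyperplane, the Laplacian of $\psi$ is

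$$\psi''+(r-2)\psi'/R=\mp b(\eta+R^{-2})\omega.$$

Taylor's formula therefore gives

$$\mathsf D\psi=(\eta+R^{-2})\,\omega\,[\mp\rho rb/2+O(1)]\qquad(Z=\emptyset). \tag{11}$$

On the boundary, (5) gives

$$\mathsf D\psi=\frac\omega R\Big[\rho\sum_{j\in Z}x_j^*+O(1+b\eta R)\Big]\qquad(Z\ne\emptyset). \tag{12}$$

Fix $b$ so large that the bracket in (11) has the sign of its first term and absolute value at least one.

To treat the vertex $Ne_m$, take the upper sign and set $x_j^*=-L$ for $j\ne m$. Then $R\ge L$ on the whole simplex. Choose a smooth $\chi\ge0$ that equals $e^{bx}$ on $[0,2]$ and vanishes on $[3,\infty)$. Define

$$\psi_\eta(R)=\int_R^\infty y^{2-r}e^{-b/y}\chi(\eta y)\,dy.$$

For a large constant $L$, (11) and (12) give $\mathsf D\psi_\eta\le0$ when $R\le1/\eta$.

When $R>1/\eta$, the gradient is $O(\eta^{r-2})$ and the Hessian is $O(\eta^{r-1})$. Reflection at a face $j\ne m$ contributes a nonpositive first-order term. On the face $X_m=0$, the gradient vanishes provided that $\eta\ge3/N$. Thus, $\mathsf D\psi_\eta\le C\eta^{r-1}$ at every state.

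Now take $\eta=\eta(s)$ at time $s$. We have

$$\partial\psi_\eta/\partial\eta\ge-C\eta^{r-4},\qquad 0\le\eta(s)-\eta(s+1)\le\eta(s)/s\le\eta(s)^3.$$

Hence the drift of $\psi_{\eta(s)}(R(s))$ is also at most $C\eta(s)^{r-1}$, up to the stopping time

$$\sigma=\inf\{s\ge t_1:|\tilde q(s)-\pi|>2r^2\eta(s)\}.$$

This nonnegative process is at least $c$ at the vertex. It is zero at time $t_1$ if $|p(t_1)-\pi|\le n^{-1/4}$. By optional stopping and Theorems 3 and 4, the required probability is at most

$$\Pr[\Omega^c]+C\sum_{s=t_1}^t\eta(s)^{r-1}.$$

To evaluate the sum, use $\sqrt{N/\Gamma}\le C/N$ for $s>\Gamma$, and

$$\sum_{s\ge t_1}(N/s)^{(r-1)/2}\le CN^{(r-1)/2}t_1^{-(r-3)/2}\le Cn^{-1/8}.$$

The last inequality is where $r\ge8$ is needed. Q.E.D.

It remains to follow the process after the optimal action has become recognizable. For the rest of this section, assume (P) and put

$$M=n^{\alpha/(10r)},\qquad\Lambda=M^{1/r},\qquad t_2=\lfloor M\Gamma\rfloor.$$

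*Theorem 6:* On $\Omega$, we have $q_1(t)-q_j(t)\ge\Lambda/N$ for all $j\ge2$ and $3t_2/4\le t\le t_*$.

*Proof:* Apply Theorems 4 and 1 at time $\lceil t_2/2\rceil$. Counts never decrease, so from then on $G_1\ge cM\Gamma$ and $G_j\ge c\Gamma$. Together with (7), this gives

$$w_1=o(\Delta),\qquad w_j\le C\Delta,\qquad y_1^-\ge\mu_j+\Delta/2\qquad(j\ge2). \tag{13}$$

These relations also hold along the paths in (8). They imply $q_1\ge2^{1-r}$. The integrands in (1) vanish below $y_1^-$, so $J_{ji}\ge0$ for $i\ge2$ and $j\ne i$.

If, in addition, $i\ge2$ and $q_i\ge2^{-r}$, then $y_i^+-y_1^-\ge2^{1-r}w_i$. By (13), this gives $w_i\ge\Delta/2$ and $I_1\subset I_i$. Consequently,

$$G_i\le2\Gamma,\qquad J_{1i}\ge\frac{\Delta}{4w_i}2^{2-r}\ge c. \tag{14}$$

Let $\beta_0=0$ and $\beta_k=\Lambda^k/N$ for $k\ge1$. Define the bounded, nonnegative function

$$\Phi(t)=\max_{A\subseteq\{2,\ldots,r\}}\{\beta_{|A|}+q_A(t)-|A|q_1(t)\}.$$

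Consider a window $[s,t]\subseteq[t_2/2,t_*]$ of length $B=\lceil\Gamma\sqrt\Lambda/N\rceil\ge N^2\ell^2$. By (9) and (4), both $q$ and $\tilde q$ stay within $o(\beta_1)$ of $q(t)$.

Suppose that $\Phi(t)>0$, and let $A$ be a maximizing set, of size $k\ge1$. Removing or adding one element shows that, at time $t$,

$$q_1-q_j\le\beta_k\quad(j\in A),\qquad q_1-q_j\ge\beta_{k+1}-\beta_k\quad(j\notin A\cup\{1\}).$$

By Theorem 2a), the actions outside $A\cup\{1\}$ are selected at most $CB\Lambda^{-k-1}$ times in the window. By Theorem 2b), the suboptimal actions are selected at least $cB\Lambda^{-k}$ times. Therefore, $B_A\ge cB\Lambda^{-k}$.

For $i\in A$, (14) gives

$$\frac{\partial(q_A-kq_1)}{\partial\ln G_i}=-\sum_{j\notin A}J_{ji}-kJ_{1i}\le-c.$$

By (8), the change of $q_A-kq_1$ over the window is at most

$$\frac B\Gamma\left(-c\Lambda^{-k}+C\Lambda^{-k-1}+C/M+C\zeta\right)\le-\frac{cB}{\Gamma\Lambda^{r-1}}.$$

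Thus, $\Phi(s)\ge\Phi(t)+cB/(\Gamma\Lambda^{r-1})$.

If $\Phi$ were positive at a time $t\ge3t_2/4$, we could repeat this argument backward until within one window of $t_2/2$. This would give $\Phi\ge cM/\Lambda^{r-1}=c\Lambda$, which contradicts boundedness. Hence $\Phi(t)=0$, and the singleton sets give the claim. Q.E.D.

We can now prove the main result.

*Theorem 7:* Let $r\ge8$ and assume (P). In every environment of $\mathcal E(\Delta)$, with probability at least $1-n^{-c}$, the $SE_{RI}$ automaton converges to the optimal action within $rn(\gamma/\Delta)\ln^2n$ iterations.

*Proof:* By Theorem 5 and $\Gamma\le n^{r-1-\alpha}$, the probability of visiting any vertex by time $t_2$ is at most

$$Cn^{0.3\alpha}\ell^r(n^{-1/8}+n^{-\alpha})\le n^{-c}.$$

We work on $\Omega$ from now on.

First, no wrong vertex is visited during $[t_2,t_*]$. Let $m\ne1$ and $Y=X_m-X_1$. After time $3t_2/4$, Theorem 6, (4), and (5) give $\mathsf DY\le-c\Lambda/N$ whenever $Y>0$. On a window of length $B$ in which $Y$ stays positive, it therefore increases by at most

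$$-c\Lambda B/N+C\sqrt{B\ell}.$$

This is negative for $B\ge t_2/5$, so $Y$ cannot stay positive from time $3t_2/4$ and equal $N$ at a time $t\ge t_2$. For every $B$, it is at most $CN\ell/\Lambda=o(N)$. Since the jumps are bounded, $Y$ cannot climb from a nonpositive value to $N$ either.

Second, some vertex is visited by time $t_*$. Otherwise, $1-p_1\ge1/N$ throughout, and the number of suboptimal selections is at least

$$t_*/N-\sqrt{t_*\ell}-C=(1-o(1))\Gamma\ell. \tag{15}$$

However, Theorems 4 and 1 give $G_j(t_2)\le C\Gamma$ for $j\ge2$. After time $t_2$, an action $j\ge2$ with $G_j>2\Gamma$ is never the leader, by (13). Each further reward of that action costs it a token, so it receives at most $N$ further rewards. The bound on $S_j$ limits its further selections to $(N+\sqrt{t_*\ell})/\kappa=o(\Gamma)$. Thus, $G_j(t_*)\le C\Gamma$, which contradicts (15). Q.E.D.

## IV. Limits of the Perturbation

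In the following, we show that the automaton fails when the perturbation is too large, and also when both parameters are too small.

*Theorem 8:* Let $r\ge8$ and assume (Q). In every environment of $\mathcal E(\Delta)$, each suboptimal action is the final decision with probability at least $c$.

*Proof:* Use Theorems 4 and 5 with $M=1$. Here $\Gamma\ge t_*=n^{r-1}$, and $\Pr[\sigma\le t_*]=o(1)$. The probability of visiting a vertex by time $n^4$ is $o(1)$. Choose a constant $\theta\in(0,1/2]$ so small that, with probability at least $1/2$, neither $\sigma$ nor a visit to a vertex occurs by time $t_3=\lfloor\theta n^{r-1}\rfloor$.

Between times $n^4$ and $\sigma$, (11) and (12) apply with $\eta=2C_1/N$. Fix $m\ne1$. Take the lower sign and set $x_j^*=L$ for $j\ne m$, so that every coordinate of $x^*$ is at least $L$. Put

$$\psi(R)=\int_{\max\{R,L/2\}}^{2N}\omega(y)\,dy.$$

Then $0\le\psi(R)\le C\min\{1,R^{3-r}\}$. On the simplex, $\eta R\le4C_1$ and $\omega\ge cN^{2-r}$. Thus, for a large constant $L$, (11) and (12) give

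$$\mathsf D\psi\ge cN^{1-r}\qquad(R\ge L).$$

Let $\tau$ be the first time $t\ge n^4$ at which $R<L$, or $t=t_3$, or $t\ge\sigma$, or a vertex has been visited. For $L'\ge L$, put $P=\Pr[R(\tau)\le L']$. We have $\tau=t_3$ with probability at least $1/2-P$. Optional stopping gives

$$CP+C(L')^{3-r}\ge E\psi(R(\tau))\ge cN^{1-r}E(\tau-n^4)\ge c\theta(1/2-P).$$

For a large constant $L'$, this implies $P\ge c$.

Except on an event of probability $o(1)$, $R(\tau)\le L'$ implies that no vertex other than $Ne_m$ has been visited. It also implies that only a bounded number of tokens lie outside action $m$. A bounded number of consecutive rewards with leader $m$ then produces convergence to $m$. Before $\sigma$, each such iteration has conditional probability at least $\kappa/(2r)$. Since $\Pr[\sigma\le t_*]=o(1)$, the result follows. Q.E.D.

*Theorem 9:* Let $\gamma\ge0$ and $(\gamma^2+n)\Delta^2\le2$. In some environment of $\mathcal E(\Delta)$, the error probability is at least $c$.

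*Proof:* Set $d_2=1/2$ and $d_j=1/2-\Delta$ for $j\ge3$. Let $P^+$, $P^0$, and $P^-$ be the laws obtained with $d_1=1/2+\Delta$, $1/2$, and $1/2-\Delta$, respectively. The first and third environments belong to $\mathcal E(\Delta)$, with optimal actions 1 and 2.

Generate the responses of each action in advance, and put $k=\lceil\gamma^2\rceil+4N$. Let $\mathcal B$ be the event that the unstopped process selects action 1 at most $3k$ times. We first show that $P^0[\mathcal B]\ge c$.

For $i=1,2$, let $\Sigma_i(j)$ be the sum of the first $j$ responses of action $i$, minus $j/2$. By symmetry, with probability at least $1/2$, $G_1$ does not reach $k$ before $G_2$. By Chebyshev's inequality, with probability at least $7/8$, both $|\Sigma_i(k)|\le2\sqrt k$. The intersection has probability at least $3/8$ and is independent of the later responses of these two actions. We impose two further independent events.

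i) For all $j>k$, $|\Sigma_2(j)-\Sigma_2(k)|\le j/\sqrt k$. By the Hájek–Rényi inequality, this fails with probability at most $(k/4)\sum_{j>k}j^{-2}\le1/4$.

ii) For $2k\le j\le3k$, $\Sigma_1(j)-\Sigma_1(k)\le-16\sqrt k$, and responses $2k+1,\ldots,3k$ of action 1 contain at least $N$ rewards. By Donsker's theorem and the law of large numbers, this has probability at least $c$.

On all these events, whenever $2k\le G_1\le3k$, we have

$$u_1\le\frac12-\frac{13}{3\sqrt k}<\frac12-\frac4{\sqrt k}\le u_2.$$

Thus, action 1 is not the leader in this range. It loses all its tokens before its count can exceed $3k$, and never regains one. This proves $P^0[\mathcal B]\ge c$.

Split $\mathcal B$ according to whether the decision is action 1. One of the two parts, say $\mathcal B'$, has $P^0[\mathcal B']\ge c$. It depends on the responses of action 1 only through the first $3k$. Applying the Cauchy–Schwarz inequality to their likelihood ratio gives

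$$P^0[\mathcal B']^2\le(1-4\Delta^2)^{-3k}P^\pm[\mathcal B']\le CP^\pm[\mathcal B'].$$

The event $\mathcal B'$ is an error under one of $P^+$ and $P^-$. Q.E.D.

For fixed $r\ge8$, the following conclusions can be drawn from Theorems 7–9.

1) The choice $\gamma=n^{r/2}$ satisfies (P) whenever $\Delta\ge n^{-(r-2)/2+\alpha}$. Thus, one setting, which does not use the value of $\Delta$, has vanishing error on all these classes $\mathcal E(\Delta)$.

2) If $\Delta\le n^{-r/2-\alpha}$, no perturbation parameter gives a vanishing worst-case error. Theorem 9 applies when $\gamma\le n^{r/2+\alpha}$, and Theorem 8 applies otherwise.

3) By Theorem 9, $DP_{RI}$ already fails when $\Delta\le n^{-1/2}$. So does $SE_{RI}$ with any fixed $\gamma$.

4) A fixed environment with positive reward probabilities and a unique optimal action belongs to $\mathcal E(\Delta)$ for suitable $\kappa$ and $\Delta$. Along $\gamma=n^a$, its error tends to zero for $3\le a<r-1$ and stays bounded away from zero for $a\ge r-1$. The critical perturbation therefore has the same exponent as the number of points of the probability grid.

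The saving established here is in resolution, not in time. At the smallest gap in 1), Theorem 7 bounds the number of iterations by $rn^{2+\alpha}\Delta^{-2}\ln^2n$, which is about $\Delta^{-5/2}$ for ten actions. The results are also asymptotic, and the small parameter values tuned in [4] lie outside condition (P).

## V. Conclusion

The resolution required by the $SE_{RI}$ automaton has been studied for $r\ge8$ actions, reward probabilities bounded away from zero, and gaps of a common order $\Delta$. It lies between $\Delta^{-2/r+o(1)}$ and $\Delta^{-2/(r-2)-o(1)}$, whereas the deterministic estimator requires order at least $\Delta^{-2}$. The perturbation keeps the choice of leader nearly uniform, and the probability vector consequently takes a long time to find a vertex.

The two exponents do not coincide, and we have not determined the exact one. The positive result does not cover $r\le7$, gaps of different orders, or $\gamma<n^3$. It also relies on the exact convergence test in the definition of $SE_{RI}$, and makes no claim about stopping at a fixed probability threshold below one.
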